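# Causal Constraints Models of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Constraints Models (CCMs) describe the equilibria of a dynamical system under all perfect interventions. The representation theorem of Blom, Bongers and Mooij uses $2^p$ constraints for a system with $p$ variables. We show that it is enough to add $p+\frac12\log_2p+O(1)$ constraints to the $p$ equilibrium equations. This holds for every system if one finite latent variable is admitted, and our bound is then exactly optimal. No latent variable is needed if the initial condition has a density and the equilibria are selected by analytic constants of motion that do not depend on the intervention values. This class contains all affine systems and the basic enzyme reaction, and on it our bound is optimal up to two constraints. Dropping any one of these hypotheses can force exponentially many constraints.

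## 1 INTRODUCTION

The state in which a dynamical system comes to rest often depends on where it started, and an intervention can change this dependence. Blom, Bongers and Mooij (2019) showed that Structural Causal Models (SCMs) cannot always express such behaviour. They introduced CCMs, in which each equation comes with a list of the intervention targets under which it is active. Their main result (Theorem 2) is that every dynamical system has a CCM with the correct equilibria under all interventions. Its proof uses one measurable constraint for each of the $2^p$ targets, and they note that this model is not parsimonious. They find small models for particular examples, but give no smaller general bound.

In this work we reduce the number of constraints from exponential to linear and prove matching lower bounds. We count the constraints that are added to the $p$ equilibrium equations. For arbitrary systems, the worst case is exactly $2^p-1$ without latent variables and $p+\frac12\log_2p+O(1)$ with one. Our main theorem reaches the smaller number without latent variables when analytic constants of motion select the equilibria. The reason is that, almost surely, no such quantity returns to its initial value by accident, so the equilibrium itself reveals which conservation laws were in force. We also obtain models with $O(p^2)$ added analytic constraints, and show that one added constraint serves a generic system for almost all intervention values.

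Earlier work has concentrated on expressiveness and graphical structure. Mooij et al. (2013) obtain an SCM, with $p$ equations, when the intervened systems forget their initial conditions. Peters and Halpern (2021) prove that CCMs are as expressive as generalized structural equations models, which list the outcomes of every intervention. Blom et al. (2021) and Mooij (2026) derive causal orderings and Markov properties from a given set of equations. We know of no previous improvement on the bound $2^p$, and of no lower bound.

Several of our tools are borrowed. Indexing alternatives by an antichain (Sperner, 1928) is the device by which de Caen et al. (1981) computed Boolean ranks. Our latent variable is a regime indicator in the spirit of Dawid (2002); see also Example 3.6 of Peters and Halpern (2021). Our lower bounds adapt the rectangle covering method (Yannakakis, 1991), and one of them uses a result of Kaibel and Weltge (2015).

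Our bounds concern the number of constraints and their regularity. An individual constraint may have a long formula, and we make no claim about the cost of evaluating it.

### 1.1 DYNAMICAL SYSTEMS

Let $\mathcal I=\{1,\dots,p\}$ with $p\ge2$. Let $\mathcal X$ be a product of $p$ open intervals, such as $\mathbb R^p$ or the positive orthant. A *dynamical system* $\mathcal D$ is an initial value problem
$$\dot X=f(X),\qquad X(0)=E,$$
where $f:\mathcal X\to\mathbb R^p$ is locally Lipschitz and $E$ is a random point of $\mathcal X$. "Almost every $e$" refers to the law of $E$, while "null" and "density" refer to Lebesgue measure. We write $x_{-I}$ for the coordinates outside $I$.

The intervention $\mathrm{do}(I,\xi)$, with *target* $I\subseteq\mathcal I$ and *value* $\xi\in\mathcal X_I$, holds $X_I$ at $\xi$ for all time. The other coordinates start at $E_{-I}$ and follow their own equations. If the intervened trajectory from $(\xi,e_{-I})$ exists for all $t\ge0$ and has a limit in $\mathcal X$, we call this limit $x^*_{I,\xi}(e)$. It lies in the set of fixed points
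$$F_{I,\xi}=\{x\in\mathcal X: x_I=\xi,\ f_{-I}(x)=0\}.$$
The flow is continuous on its open domain, and convergence can be tested at rational times. Hence the limit map is Borel, and so is the set
$$R_I=\{(x,e): x^*_{I,x_I}(e)\text{ exists and equals }x\}.$$

### 1.2 CAUSAL CONSTRAINTS MODELS

The first definition condenses those of Blom et al. (2019).

**Definition 1.** A *causal constraint* is a measurable equation in $(x,e)$ together with a family of targets under which it is *active*. A *CCM* is a set of causal constraints. A random vector $X$ is a *solution* under $\mathrm{do}(I,\xi)$ if, almost surely, $X_I=\xi$ and $(X,E)$ satisfies all constraints active under $I$. The CCM is *complete* for $\mathcal D$ if, for every $I$ and $\xi$, its solutions are exactly the $X$ with $X=x^*_{I,\xi}(E)$ almost surely.

In particular, a complete model has no solution if convergence fails with positive probability. By using indicator functions, any Borel condition can serve as a constraint. Successive interventions amount to a single one, both for systems and for CCMs. A complete model therefore remains complete after intervention, so the diagram in Theorem 2 of Blom et al. (2019) commutes up to equality of solutions.

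A CCM *with latent variables* has further endogenous variables $L$ that are never targeted. Then $X$ counts as a solution if $(X,L)$ is one for some random $L$.

The *equilibrium equations* are the $p$ constraints $f_i(x)=0$, where the $i$-th is active unless $i$ is targeted.

**Definition 2.** We write $\kappa(\mathcal D)$ for the least number of constraints that must be added to the equilibrium equations to obtain a complete CCM. We write $\kappa_{\rm lat}(\mathcal D)$ for the same number when latent variables are allowed.

Adding the equilibrium equations to a complete model keeps it complete. The smallest complete CCM thus has between $\kappa$ and $p+\kappa$ constraints. Blom et al. (2019) activate the constraint $(x,e)\in R_I$ under $I$ alone. The one for $I=\mathcal I$ is vacuous, so their theorem gives $\kappa\le2^p-1$.

Our bounds use the function defined by $s(0)=0$ and, for $N\geq1$,
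$$s(N)=\min\Big\{m\ge1:\binom m{\lceil m/2\rceil}\ge N\Big\}.$$
We have $s(N)\le N$, and Stirling's formula gives $s(N)=\log_2N+\frac12\log_2\log_2N+O(1)$. By Sperner's theorem, an $m$-element set has $N\ge2$ pairwise incomparable subsets if and only if $m\ge s(N)$.

## 2 DYNAMICAL SYSTEMS WITHOUT SMALL CCMs

We begin with a cubic system that shows how far an improvement can go without further assumptions.

### 2.1 THE THRESHOLD SYSTEM

Let $E$ be standard Gaussian on $\mathbb R^p$, and consider
$$\dot X_i=-\Big(1-\sum_jX_j\Big)^2X_i,\qquad i\in\mathcal I.\tag{1}$$
Under any intervention, each coordinate keeps its sign and does not increase in absolute value. All trajectories therefore exist forever and converge.

Put $\sigma_I(e)=\sum_{i\notin I}e_i$. Under $\mathrm{do}(I,0)$ the trajectory is $\rho(t)(0,e_{-I})$, where $\dot\rho=-(1-\rho\,\sigma_I(e))^2\rho$ and $\rho(0)=1$. The limit of $\rho$ is $0$ if $\sigma_I(e)<1$, and $1/\sigma_I(e)$ otherwise. Hence
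$$x^*_{I,0}(e)=0\iff\sigma_I(e)<1.\tag{2}$$

### 2.2 LOWER BOUNDS

We compare targets by offering them the same candidate equilibrium.

**Definition 3.** A *probe* is a Borel map $w:B\to\mathcal X$ on a Borel set with $\mathbb P(E\in B)>0$. Suppose that $w(B)\subseteq F_{I,\xi}$ for some $\xi$ and that $x^*_{I,\xi}$ exists everywhere. Then $I$ *accepts* the probe if $w=x^*_{I,\xi}$ throughout $B$, and *rejects* it if $w\ne x^*_{I,\xi}$ throughout $B$.

**Lemma 1.** *Consider a complete CCM that contains the equilibrium equations. Let $K(I)$ be the set of added constraints active under $I$, and suppose that $J$ rejects a probe $w$.*

*(a) If $I$ accepts $w$, then $K(J)\not\subseteq K(I)$, even in the presence of latent variables.*

*(b) Without latent variables, some member of $K(J)$ is active under none of the targets that accept $w$.*

*Consequently, if $I_a$ rejects $w_a$ and $I_b$ accepts $w_a$ whenever $b<a$, for $a,b\in\{1,\dots,M\}$, then $\kappa\ge M$.*

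*Proof.* Let $\xi$ be the constant value of $w_J$. Define $X=w(E)$ on $\{E\in B\}$ and $X=x^*_{J,\xi}(E)$ elsewhere. Then $X\in F_{J,\xi}$, and $X$ differs from the equilibrium with positive probability.

Suppose (b) fails. Each constraint in $K(J)$ is then active under an accepting target, whose equilibrium equals $X$ on $\{E\in B\}$. So the constraint holds almost surely on this event. It also holds almost surely on the complement. Thus $X$ is a solution under $\mathrm{do}(J,\xi)$, contradicting completeness.

If (a) fails, take the latent variables from a solution under $I$ on $\{E\in B\}$ and from a solution under $J$ elsewhere. The same contradiction follows.

Finally, (b) gives a member of $K(I_a)\setminus\bigcup_{b<a}K(I_b)$ for each $a$, and these $M$ constraints are distinct. ∎

**Theorem 1.** *The threshold system has $\kappa=2^p-1$ and $\kappa_{\rm lat}\ge s(2^p-1)$.*

*Proof.* For $1\le a\le2^p-1$, let $I_a$ be the target with $\sum_{i\notin I_a}2^{i-1}=a$. The open set
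$$B_a=\{e:\sigma_{I_a}(e)>1,\ \ \sigma_{I_b}(e)<1\text{ for all }b<a\}$$
contains the point with $e_i=2^{i-1}/(a-\frac12)$, so it has positive probability. By (2), the probe $w_a\equiv0$ on $B_a$ is rejected by $I_a$ and accepted by every $I_b$ with $b<a$. Lemma 1 gives $\kappa\ge2^p-1$, and the reverse inequality always holds.

For distinct targets $I,J\ne\mathcal I$, the forms $\sigma_I$ and $\sigma_J$ are linearly independent. The zero probe on the nonempty open set $\{\sigma_I<1<\sigma_J\}$ is accepted by $I$ and rejected by $J$. By Lemma 1(a), the $2^p-1$ sets $K(I)$ are pairwise incomparable. Sperner's theorem gives the second claim. ∎

## 3 SMALL CAUSAL CONSTRAINTS MODELS

We now construct models in which many targets share the same constraints.

### 3.1 SHARING CONSTRAINTS

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be sets, $N\ge1$, and let $m=s(N)$. Choose distinct subsets $C_1,\dots,C_N$ of $\{1,\dots,m\}$ of size $\lceil m/2\rceil$, and put*
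$$U_k=\bigcup_{a:\,k\in C_a}Z_a,\qquad k=1,\dots,m.$$
*If a point lies in at most one of the sets $Z_b$, then it lies in $\bigcap_{k\in C_a}U_k$ if and only if it lies in $Z_a$.*

*Proof.* The set $Z_a$ is contained in the intersection. Conversely, since $C_a\neq\emptyset$, such a point of the intersection lies in exactly one $Z_b$. Then $C_a\subseteq C_b$, and equality of sizes gives $a=b$. ∎

So $s(N)$ constraints can impose any one of $N$ mutually exclusive conditions: a target imposes $Z_a$ by activating the $U_k$ with $k\in C_a$. The sets $R_I$ overlap, however, and the task is to replace them by exclusive conditions.

### 3.2 RIGID TARGETS

Blom et al. (2019, Section 4) build small models by adding constants of motion to the equilibrium equations. The next definition describes targets for which this succeeds.

**Definition 4.** A target $I$ is *rigid* if there is a real-analytic map $h_I:\mathcal X\to\mathbb R^{d_I}$, depending only on $x_{-I}$, such that for every $\xi$ and almost every $e$:

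- **(R1)** if $x^*_{I,\xi}(e)$ exists, then $h_I$ is constant along the trajectory;
- **(R2)** if $x\in F_{I,\xi}$ and $h_I(x)=h_I(e)$, then $x^*_{I,\xi}(e)$ exists and equals $x$.

Rigidity does not require convergence, and each target may have its own constants of motion. The target $\mathcal I$ is always rigid, with $h_{\mathcal I}$ constant.

**Example 1.** An *accumulator* is a system on $\mathbb R^{p-1}\times\mathbb R$ of the form
$$\dot v=-v,\qquad\dot y=g(v),$$
with $g$ smooth. If $y$ is targeted, there is one globally attracting fixed point, and the target is rigid with $h_I$ constant. Otherwise $v(t)$ tends exponentially fast to $v^*=(\xi,0)$. If $g(v^*)\ne0$, there is no fixed point. If $g(v^*)=0$, every trajectory converges, with
$$y^*=e_y+\int_0^\infty g(v(t))\,dt,\tag{3}$$
and every fixed point is Lyapunov stable within $\{x_I=\xi\}$. Thus every intervened accumulator with a fixed point is globally semistable.

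The *linear accumulator* has $g(v)=\sum_iv_i$. Its targets $I\not\ni y$ are rigid with $h_I=y+\sum_{i\notin I}v_i$, so it has $2^{p-1}$ different conservation laws.

For an analytic map $h$ on $\mathcal X$, let $\operatorname{rk}h$ be the largest rank of its Jacobian $Dh$. A nonzero analytic function on $\mathcal X$ has a null zero set, so this rank is attained outside a closed null set. It equals the dimension of the span of the rows of $Dh$ over the field of fractions of analytic functions on $\mathcal X$.

Fix a map $h_I$ for each rigid target. Write $V_I$ for this span and $r_I$ for its dimension. Then $V_J\subseteq V_I$ if and only if $\operatorname{rk}(h_I,h_J)=r_I$.

**Lemma 3.** *Let $h$ be analytic with $\operatorname{rk}h\ge n\ge1$. Let $Z\subseteq\mathcal X$ be either (i) the set where $Dh$ has rank less than $n$, or (ii) a countable union of $C^1$ submanifolds of dimension less than $n$. Then $\{e:h(e)\in h(Z)\}$ is null.*

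*Proof.* Choose $n$ components of $h$ forming a map $\tilde h$ with $\operatorname{rk}\tilde h=n$. The set $\tilde h(Z)$ is null in $\mathbb R^n$, by Sard's theorem in case (i) and by dimension in case (ii). Outside a closed null set, $\tilde h$ is a projection in suitable local coordinates. The preimage of $\tilde h(Z)$ is therefore null. ∎

The next lemma says that conservation does not occur by accident.

**Lemma 4.** *Suppose $E$ has a density. Let $I$ and $J$ be rigid and fix $\xi\in\mathcal X_I$. For almost every $e$ at which $x^*(e)=x^*_{I,\xi}(e)$ exists,*
$$h_J(x^*(e))=h_J(e)\iff V_J\subseteq V_I.$$

*Proof.* Suppose first that $V_J\subseteq V_I$. Then $D(h_I,h_J)$ has rank at most $r_I$ everywhere. Hence $\ker Dh_I\subseteq\ker Dh_J$ wherever $Dh_I$ has rank $r_I$. For almost every $e$, this holds on the entire level set of $h_I$ through $e$, by Lemma 3(i), or trivially if $r_I=0$.

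Follow the segment from $e$ to $(\xi,e_{-I})$ and then the intervened trajectory. This piecewise $C^1$ path stays in the level set, because $h_I$ does not depend on $x_I$ and (R1) holds. Its velocity lies in $\ker Dh_I\subseteq\ker Dh_J$, so $h_J$ is constant on it. Passing to the limit gives $h_J(x^*(e))=h_J(e)$.

Now suppose that $V_J\not\subseteq V_I$. Restrict to a Borel set of probability one on which (R1) and (R2) hold for $(I,\xi)$. Let $B$ be its subset on which $x^*(e)$ exists and $h_J(x^*(e))=h_J(e)$. We show that $B$ is null.

Let $e,e'\in B$ satisfy $h_I(e)=h_I(e')$. By (R1) at $e$ we have $h_I(x^*(e))=h_I(e')$, and then (R2) at $e'$ gives $x^*(e')=x^*(e)$. Hence
$$e,e'\in B,\quad h_I(e)=h_I(e')\quad\Longrightarrow\quad h_J(e)=h_J(e').\tag{4}$$

Let $u$ consist of $r_I$ components of $h_I$ whose gradients span $V_I$. Let $v$ be a component of $h_J$ whose gradient is not in $V_I$. Outside a closed null set, $(u,v)$ is a submersion, so it extends locally to coordinates $(u,v,z)$ ranging over a box. On such a box $h_I$ is a function of $u$ alone, since $Dh_I$ has rank at most $r_I$. By (4), each line parallel to the $v$-axis meets $B$ at most once. Fubini's theorem shows that $B$ is null in the box, and countably many boxes suffice. ∎

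### 3.3 THE REPRESENTATION THEOREM

Let $q$ be the number of targets that are not rigid. Let $N$ be the number of distinct nonzero spaces $V_I$, and $N_r$ the number of those with dimension $r$. Then $N+q\le2^p-1$.

**Theorem 2.** *Let $\mathcal D$ be any dynamical system with $p$ variables.*

*(a) With a single finite-valued latent variable,*
$$\kappa_{\rm lat}(\mathcal D)\le s(2^p-1)=p+\tfrac12\log_2p+O(1).$$

*(b) If $E$ has a density, then without latent variables*
$$\kappa(\mathcal D)\le s(N)+q.$$
*In particular, $\kappa(\mathcal D)\le s(2^p-1)$ if all targets are rigid.*

*(c) Suppose $E$ has a density, all targets are rigid, and each $F_{I,\xi}$ lies in a countable union of $C^1$ submanifolds of dimension at most $r_I$. Then adding*
$$\sum_{r=1}^ps(N_r)=O(p^2)$$
*scalar analytic equations to the equilibrium equations gives a complete CCM without latent variables. The added equations are polynomial if the $h_I$ are.*

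*Proof.* (a) Let $L$ range over the targets other than $\mathcal I$. For each such target put
$$Z_I=\{(x,L,e):L=I,\ (x,e)\in R_I\}.$$
These sets are disjoint. By Lemma 2, $s(2^p-1)$ constraints allow each $I\ne\mathcal I$ to impose exactly $Z_I$. None is activated under $\mathcal I$. The model is complete by the definition of $R_I$.

(b) For each of the $N$ nonzero spaces $V$, define the Borel set
$$Z_V=\big\{(x,e):\text{ for all rigid }J,\ \ h_J(x)=h_J(e)\iff V_J\subseteq V\big\}.$$
These sets are disjoint. Indeed, a point of $Z_{V_I}$ satisfies $h_I(x)=h_I(e)$. If it also lies in $Z_{V_J}$, then $V_I\subseteq V_J$, and by symmetry $V_I=V_J$.

By Lemma 2, $s(N)$ constraints allow each rigid $I$ with $V_I\ne0$ to impose exactly $Z_{V_I}$. Rigid targets with $V_I=0$ activate no added constraint. Each of the $q$ other targets activates only its own constraint $(x,e)\in R_I$, which gives the correct solutions under that target.

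Now fix a rigid $I$ and a value $\xi$. If $V_I=0$, then $h_I$ is constant, and (R2) shows that the equilibrium equations already give the correct solutions. If $V_I\ne0$, the active constraints say that
$$x\in F_{I,\xi}\quad\text{and}\quad(x,e)\in Z_{V_I}.$$
They imply $h_I(x)=h_I(e)$. By (R2), for almost every $e$, any $x$ that satisfies them is the limit. Conversely, Lemma 4, applied to each of the finitely many rigid $J$, shows that the limit satisfies them for almost every $e$ at which it exists. This proves completeness.

(c) Let $H_V$ be the concatenation of the maps $h_J$ with $V_J=V$, and put
$$Z'_V=\{(x,e):H_V(x)=H_V(e)\}.$$
For each $r\ge1$ separately, apply the construction of Lemma 2 to the $N_r$ sets $Z'_V$ with $\dim V=r$. The resulting constraints are
$$\prod_{V:\ \dim V=r,\ k\in C_V}\|H_V(x)-H_V(e)\|^2=0,\qquad k=1,\dots,s(N_r).$$
A target $I$ activates those with $r=r_I$ and $k\in C_{V_I}$. Targets with $r_I=0$ are treated as in (b).

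Fix $(I,\xi)$ with $r_I=r\ge1$. If $V\ne V'$ both have dimension $r$, then $\operatorname{rk}(H_V,H_{V'})\ge r+1$. By Lemma 3(ii), for almost every $e$ there is no $x\in F_{I,\xi}$ with $(x,e)\in Z'_V\cap Z'_{V'}$. Lemma 2 then shows that, on $F_{I,\xi}$, the active constraints are equivalent to $(x,e)\in Z'_{V_I}$. As in (b), this condition selects exactly the limit, by (R2) and Lemma 4. ∎

By Theorem 1, the bound in (a) is attained for every $p$. For $p=20$, parts (a) and (b) with $q=0$ give a model with at most $20+23$ constraints in place of $1{,}048{,}576$.

## 4 FROM ODE TO SMALL CCM

We identify systems to which Theorem 2 applies without latent variables, and then show that neither the bound nor the hypotheses of part (b) leave much room for improvement.

### 4.1 AFFINE SYSTEMS AND REACTION NETWORKS

Affine systems need no stability assumption.

**Corollary 1.** *Let $f(x)=Ax+b$ on $\mathbb R^p$, and let $E$ have a density. Then the system has a complete CCM with $2p+\frac12\log_2p+O(1)$ constraints in total. It also has one consisting of $O(p^2)$ polynomial equations. Neither uses latent variables.*

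*Proof.* We check the hypotheses of Theorem 2(c). For $I\ne\mathcal I$, the free coordinates $u=x_{-I}$ satisfy $\dot u=Mu+d(\xi)$, where $M$ is a principal submatrix of $A$ and does not depend on $\xi$.

Suppose that $\exp(tM)$ has a limit $P$ as $t\to\infty$. Then $P$ is a projection onto $\ker M$, and $P\exp(tM)=P$. Take $h_I=Pu$. If there is no fixed point, (R1) and (R2) are vacuous. For any fixed point $u^*$,
$$u(t)=u^*+\exp(tM)(e_{-I}-u^*).$$
So $Pu(t)$ is constant, and $u(t)\to u^*$ if $Pu^*=Pe_{-I}$. This proves (R1) and (R2). The set $F_{I,\xi}$ is empty or affine of dimension $\operatorname{rank}P=r_I$.

Suppose that $\exp(tM)$ has no limit. The vectors $u$ for which $\exp(tM)u$ converges form a proper subspace. The initial values with a convergent trajectory form a coset of this subspace or the empty set, so (R1) is almost surely vacuous. Take $h_I=u$. Then (R2) only says that a trajectory starting at a fixed point stays there, and the dimension condition holds because $r_I=p-|I|$. ∎

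**Example 2.** A reaction network on the positive orthant has $f(x)=\Gamma\nu(x)$, with stoichiometric matrix $\Gamma$ and rate vector $\nu$. Let the rows of $W_I$ span the left kernel of the submatrix of $\Gamma$ with rows outside $I$. These are the conservation laws that survive the intervention (Polettini and Esposito, 2014). The map $h_I=W_Ix_{-I}$ always satisfies (R1). It satisfies (R2) if every positive steady state of the intervened network attracts its positive stoichiometric class.

For the basic enzyme reaction, the calculations of Blom et al. (2019, Section 4.2 and supplement) show that all targets are rigid. In their notation, $h_I=C+E$ for $I\subseteq\{S,P\}$, $h_I=S-E$ for $I=\{C\}$ or $\{C,P\}$, and $h_I$ is constant otherwise. Thus $s(N)=s(2)=2$, which is the number of constraints they add by hand. For systems with one globally attracting fixed point under every intervention, $N=0$, in agreement with Mooij et al. (2013).

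### 4.2 OPTIMALITY

**Theorem 3.** *If $E$ has a density, the linear accumulator has $\kappa=\kappa_{\rm lat}=s(2^{p-1})$. Hence the bound $s(2^p-1)$ in Theorem 2(b) is optimal up to two constraints, already among linear systems.*

*Proof.* Example 1 gives $q=0$ and $N=2^{p-1}$, so $\kappa_{\rm lat}\le\kappa\le s(2^{p-1})$. Let $I\ne J$ be targets not containing $y$. Under $\mathrm{do}(I,0)$ the limit is $(0,h_I(e))$. On the set $\{h_I\ne h_J\}$, which has probability one, this map is a probe accepted by $I$ and rejected by $J$. Lemma 1(a) and Sperner's theorem give $\kappa_{\rm lat}\ge s(2^{p-1})$.

Finally, $s(2N)\le s(N)+2$, since adjoining one of two new points to each member doubles an antichain. ∎

Part (b) assumes a density, and rigidity requires constants of motion that are analytic and independent of the intervention value. None of these three conditions can be omitted, even for the semistable systems of Example 1.

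**Theorem 4.** *For every $p\ge3$ there are accumulators with the following properties.*

*(a) The system is linear, all targets are rigid, $E$ has finite support, and $\kappa\ge(3/2)^{p-1}$.*

*(b) $E$ is Gaussian, Definition 4 holds for all targets with $C^\infty$ maps in place of analytic ones, and $\kappa\ge2^{p-2}-1$.*

*(c) $E$ is Gaussian, $f$ is polynomial, Definition 4 holds for all targets with polynomial maps that may depend on $\xi$, and $\kappa\ge2^{p-2}-1$.*

*Proof.* (a) Let $n=p-1$ and $[n]=\{1,\dots,n\}$. Take the linear accumulator with $E$ uniform on $\{0,1\}^n\times\{0\}$. For $a\subseteq[n]$, let $w_a$ be the probe that sends the single point $(\mathbf 1_a,0)$ to $(v,y)=(0,1)$. From this point, the intervention $\mathrm{do}([n]\setminus b,0)$ gives $y^*=|a\cap b|$. So the target $[n]\setminus b$ accepts $w_a$ if $|a\cap b|=1$ and rejects it otherwise.

To each of the $3^n$ disjoint pairs $(a,b)$, assign a constraint as in Lemma 1(b). If $(a,b)$ and $(a',b')$ receive the same constraint, then $|a\cap b'|\ne1$. Kaibel and Weltge (2015, proof of Theorem 1) show that a family of disjoint pairs in which any two members satisfy this condition has at most $2^n$ members. Hence $\kappa\ge3^n/2^n$.

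For (b) and (c), let $n=p-2$, write $v=(u,z)\in\mathbb R^n\times\mathbb R$, and let $E$ be standard Gaussian. For $1\le a\le2^n-1$, define $S_a\subseteq[n]$ by $\sum_{i\in S_a}2^{i-1}=a$. Let $I_a$ target the variables $u_i$ with $i\notin S_a$.

(b) Let $\psi(\tau)=\exp(-1/\tau)$ for $\tau>0$ and $\psi(\tau)=0$ otherwise. With $\tau=\|u\|^2-z^2$, put
$$G(v)=z^2+\psi(\tau),\qquad g(v)=v\cdot\nabla G(v)=2z^2+2\tau\psi'(\tau).$$
The function $g$ vanishes only at $v=0$. For a target $I\not\ni y$, fixed points therefore exist only when $\xi=0$. In that case $\dot v=-v$ holds in all coordinates, so $y+G(v)$ is conserved. The smooth map $h_I=y+G(0_I,v_{-I})$ thus satisfies (R1) and (R2).

Under $\mathrm{do}(I_b,0)$, the limit equals $w(e)=(0,e_y+e_z^2)$ if and only if $\sum_{i\in S_b}e_{u_i}^2\le e_z^2$. Let $w_a$ be the restriction of $w$ to a small neighbourhood of a point with $e_{u_i}^2=2^{i-1}$ and $e_z^2=a-\frac12$. Then $I_a$ rejects $w_a$, and $I_b$ accepts it for $b<a$. Lemma 1 gives the bound.

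(c) Choose polynomials $\ell_a$ with $\ell_a(b)=\delta_{ab}$ for $1\le a,b\le2^n-1$, and put
$$g(u,z)=\sum_a\ell_a(z)\prod_{i\in S_a}u_i.$$
For $I\not\ni y$, the function
$$h_{I,\xi}=y+\int_0^\infty\big[g(\xi,\exp(-t)v_{-I})-g(\xi,0)\big]\,dt$$
is a polynomial, and it satisfies (R1) and (R2) by (3).

Let $w_a(e)$ be the state $(u,z,y)=(0,a,e_y)$, on the set where all $e_{u_i}\ne0$. Under the target $I_b\cup\{z\}$, with the values of this probe, we have $\dot y=\prod_{i\in S_a}u_i$. If $b<a$, then $S_a\not\subseteq S_b$, so one factor is held at zero and the probe is accepted. If $b=a$, then
$$y^*=e_y+|S_a|^{-1}\prod_{i\in S_a}e_{u_i}\ne e_y,$$
and the probe is rejected. Lemma 1 again gives the bound. ∎

## 5 A SINGLE FUNCTIONAL LAW

A *functional law* is a constraint that is active under all targets. The lower bounds above use special intervention values. If a null set of values may be ignored, one functional law suffices for a generic system, whatever its stability properties and the law of $E$.

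**Theorem 5.** *Let $f$ be locally Lipschitz. For all $c\in\mathbb R^p$ outside a null set, the system $\dot X=f(X)+c$ has the following property. Its equilibrium equations and one functional law give the correct solutions without intervention, and under $\mathrm{do}(I,\xi)$ for every $I\ne\emptyset$ and all $\xi$ outside a null set.*

*Proof.* Let $T(x)=\{i:f_i(x)+c_i\ne0\}$ and take the law $(x,e)\in R_{T(x)}$, where all notation refers to the field $f+c$. Every $x\in F_{I,\xi}$ has $T(x)\subseteq I$. If equality holds throughout $F_{I,\xi}$, the law imposes $R_I$ there and the solutions are correct. This is always so for $I=\emptyset$.

If equality fails, then for some $i\in I$ the vector $(\xi,c_{-I},c_i)$ lies in the image of
$$x\mapsto(x_I,-f_{-I}(x),-f_i(x))\in\mathbb R^{p+1}.$$
This map is locally Lipschitz on a $p$-dimensional domain, so its image is null. Fubini's theorem, applied to the finitely many pairs $(I,i)$, finishes the proof. ∎

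**Remark 1.** The exceptional values cannot be removed. Add $c=(1-\sum_jz_j)^2z$ to the field (1), where $z$ has small positive coordinates. These $c$ fill an open set, and $z$ is a fixed point. Under $\mathrm{do}(I,z_I)$ with $I\ne\mathcal I$, the sum $u$ of the free coordinates satisfies
$$\dot u=\sum_{i\notin I}c_i-\Big(1-\sum_{i\in I}z_i-u\Big)^2u.$$
The right side has three simple roots $\sigma_I(z)<\theta_I<\theta_I'$, and $\theta_I\to1$ as $z\to0$. The squared factor is positive at each root, so every coordinate converges. The limit is $z$ exactly when $\sigma_I(e)<\theta_I$. For small $z$, the first part of the proof of Theorem 1 applies with probes $w_a\equiv z$ and thresholds $\theta_I$, and gives $\kappa=2^p-1$.

## 6 CONCLUSION

We have determined how many constraints a CCM needs in order to represent a dynamical system at equilibrium. In the worst case, $2^p-1$ constraints must be added to the equilibrium equations, and one latent variable lowers this to exactly $s(2^p-1)$. The same linear bound holds without latent variables when all targets are rigid and the initial condition has a density. This includes systems with exponentially many different conservation laws.

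Two questions remain open. We do not know whether the $O(p^2)$ analytic constraints of Theorem 2(c) can be reduced to $O(p)$. It would also be useful to characterize the systems with a small complete CCM whose constraints can be evaluated efficiently.
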